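# Estimating the class prior for positive and unlabelled data with a nonlinear predictor: the link determines the rate

Claude

*Autonomous unpublished manuscript*

**Abstract**
The class prior is identifiable from positive and unlabelled data when the posterior probability is a known link function of a linear predictor. We ask how accurately it can be estimated when the predictor also contains an unknown entire function, such as a Gaussian kernel term. The three standard links turn out to give entirely different answers. With a Gaussian kernel term and $k_n=\log n/\log\log n$, the minimax error is $\exp\{-\Theta(\sqrt{k_n})\}$ for the logistic link, $\exp\{-\Theta(k_n)\}$ for the probit link and $n^{-1/2+o(1)}$ for the complementary log-log link. For each of these links we find the rate for nonlinear terms of every finite order of growth. Polynomial rates are possible exactly when this order is smaller than that of $f/f'$, where $f$ is the link. Joint maximum likelihood attains all the rates, although no anchor set exists.

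**Keywords** Positive unlabelled learning · Class prior estimation · Link function · Minimax rate · Entire functions

**Mathematics Subject Classification** 62H30 · 62J12 · 62C20

## 1 Introduction

In positive and unlabelled (PU) learning the class variable $Y\in\{0,1\}$ is hidden. One sees features $X$ and an indicator $S$, which equals 1 for some of the positive examples and 0 for all other examples. A disease registry is a typical case: a recorded diagnosis confirms the disease, while a missing one does not exclude it. The prevalence $\alpha=P(Y=1)$, called the class prior, is often the quantity of interest, and many PU classifiers need it as an input.

Two types of assumption are commonly used to identify $\alpha$. The first is irreducibility, which requires the essential supremum of $P(Y=1|X)$ to be 1 (Blanchard et al. 2010). Rates are known under stronger forms of it (Scott 2015; Ramaswamy et al. 2016), and Zhu et al. (2023) replace it by a known tight upper bound on the posterior.

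The second type restricts the shape of the posterior (Lancaster and Imbens 1996; Lele and Keim 2006). Łazęcka et al. (2021, Theorem 1) prove identifiability when the posterior is a known strictly monotone link $f$ applied to a non-constant linear predictor. They estimate $\alpha$ by maximising the likelihood of the JOINT method of Teisseyre et al. (2020), and report numerical robustness to departures from the logistic model. Later work treats a logistic propensity score (Furmańczyk et al. 2023) and block additive density ratios (arXiv:2612.47769). On the other hand, Ward et al. (2009), Hastie and Fithian (2013) and Phillips and Elith (2013) show by examples that identification through shape is fragile.

The theorem of Łazęcka et al. treats all links alike. *Are the links still alike when the predictor is allowed to bend?* To our knowledge this question has not been studied, and the fragility has not been quantified by minimax rates.

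We make three contributions. First, we view a change of the prior as the flow of the vector field $f/f'$, which gives lower bounds in terms of its growth in the complex plane. Secondly, we prove matching stability estimates for the three standard links. Thirdly, we show that the JOINT method is rate optimal, and so is a variant that needs only concave maximisation. All results are asymptotic.

Section 2 fixes the model and Sect. 3 states the main theorem. Lower bounds are proved in Sect. 4, stability estimates in Sect. 5 and upper bounds in Sect. 6. Section 7 concludes.

## 2 Notation and assumptions

We observe an i.i.d. sample $(x_i,s_i)$, $i=1,\dots,n$. The distribution of $X$ is fixed, is supported on $K=[-1,1]^p$ and has a density bounded away from zero there. Positive examples are labelled completely at random with frequency $c$, so that

$$P(Y=1|X=x)=f(g(x)),\qquad P(S=1|X=x)=cf(g(x)),\qquad \alpha=\mathbb Ef(g(X)).$$

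The link $f$ is one of those in Table 1. In each case $V=f/f'$ is an entire function, and $\lambda$ denotes its order of growth. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

**Table 1** The links and their orders

| Link | $f(\zeta)$ | $V(\zeta)$ | $\lambda$ |
|---|---|---|---|
| logistic | $1/(1+e^{-\zeta})$ | $1+e^\zeta$ | $1$ |
| probit | $\Phi(\zeta)$ | $\int_0^\infty e^{\zeta s-s^2/2}\,ds$ | $2$ |
| complementary log-log | $1-\exp(-e^\zeta)$ | $e^{-\zeta}(\exp(e^\zeta)-1)$ | $\infty$ |

The predictor belongs to the convex class

$$\mathcal G=\{\beta_0+\beta^Tx+h(x):\ |\beta_0|+\|\beta\|_1\le B_0,\ h\in\mathcal H\}.$$

Put $\|z\|=\max_j|z_j|$ for $z\in\mathbb C^p$. We consider two choices of $\mathcal H$, with arbitrary positive constants $B,\tau,\rho,\gamma$.

- **(E)** Entire functions on $\mathbb C^p$ that are real on $\mathbb R^p$ and satisfy $|h(z)|\le B\exp(\tau\|z\|^\rho)$.
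- **(G)** The ball of radius $B$ in the Hilbert space of the Gaussian kernel $\exp(-\gamma\|x-y\|_2^2)$. In this case we set $\rho=2$.

In multi-index notation, the space in (G) consists of the functions

$$h(x)=e^{-\gamma x^Tx}\sum_ja_jx^j\quad\text{with finite squared norm}\quad\sum_j a_j^2\,j!\,(2\gamma)^{-|j|} \tag{1}$$

(Steinwart et al. 2006). By the Cauchy–Schwarz inequality, members of the ball are entire and satisfy $|h(z)|\le B\exp(2p\gamma\|z\|^2)$.

A constant predictor does not identify $\alpha$. We therefore fix $0<c_0<1$ and $0<b<B_0$ and define

$$\mathcal P=\{(c,g)\in[c_0,1]\times\mathcal G:\ \max_Kg-\min_Kg\ge b\},\qquad \mathcal R_n=\inf_{\hat\alpha}\sup_{(c,g)\in\mathcal P}\mathbb E|\hat\alpha-\alpha|.$$

The JOINT estimator $(\hat c,\hat g)$ maximises

$$L(c,g)=\sum_{i=1}^n\big[s_i\log (cf(g(x_i)))+(1-s_i)\log(1-cf(g(x_i)))\big]$$

over $[c_0,1]\times\mathcal G$, which is compact for uniform convergence on $K$. It gives $\hat\alpha=\bar s/\hat c$, where $\bar s$ is the fraction of labelled examples.

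The letter $C$ denotes positive constants that depend only on the fixed ingredients of the model and may change from line to line.

## 3 Attainable accuracy of class prior estimation

Recall that $k_n=\log n/\log\log n$, and set $\rho/\infty=0$.

**Theorem 1** *Let $f$ be a link from Table 1 and let $\mathcal H$ be as in (E) or (G).*

*(i) If $\rho<\lambda$, then $\mathcal R_n=n^{-\frac12(1-\rho/\lambda)+o(1)}$.*

*(ii) If $\rho\ge\lambda$, then for large $n$*
$$\exp(-Ck_n^{\lambda/\rho})\le\mathcal R_n\le\exp(-k_n^{\lambda/\rho}/C).$$

*The JOINT estimator attains the upper bounds.*

Taking $\rho=2$ gives the three rates in the abstract.

The idea is as follows. Multiplying the prior by $e^t$ without changing the distribution of the data moves the predictor by about $tV(g)$. For linear $g$ this function has order $\lambda$. If $\rho<\lambda$, the class $\mathcal H$ can only approximate it, and the approximation error sets the exponent. If $\rho\ge\lambda$, the rate is set by the singularities of the exact displacement, which lie at a distance of about $(\log(1/t))^{1/\lambda}$.

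**Remark 1** In our model $\max_Kf(g)<1$, so irreducibility always fails. Estimators based on it target $\alpha/\max_Kf(g)$ (Zhu et al. 2023, Sect. 2) and are inconsistent for $\alpha$.

**Remark 2** Each lower bound compares two distributions, one of which has an exactly linear predictor, and $B$ may be arbitrarily small. Thus the parametric model is itself a least favourable point of $\mathcal P$.

## 4 Lower bounds

Fix $c\in(c_0,1]$ and $g(x)=\beta_0+\beta^Tx$ with $|\beta_0|+\|\beta\|_1<B_0$ and $2\|\beta\|_1>b$. Suppose that $(\tilde c,\tilde g)\in\mathcal P$ has prior $\tilde\alpha$ and

$$\sup_K|cf(g)-\tilde cf(\tilde g)|\le Cn^{-1/2}. \tag{2}$$

All success probabilities are bounded away from 0 and 1, so the Kullback–Leibler divergence between the two samples is bounded. The two-point method (Tsybakov 2009, Theorem 2.2) then gives $\mathcal R_n\ge|\alpha-\tilde\alpha|/C$. The choice $(\tilde c,\tilde g)=(c,g+n^{-1/2})$ settles the case $\lambda=\infty$.

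Let $\lambda<\infty$, so that $|V(\zeta)|\le C\exp(C|\zeta|^\lambda)$. Define $\phi_t$ by

$$\partial_t\phi_t(\zeta)=V(\phi_t(\zeta)),\qquad\phi_0(\zeta)=\zeta .$$

For real $\zeta$ we have $\partial_t\log f(\phi_t)=1$, hence $f(\phi_t(\zeta))=e^tf(\zeta)$.

Let $r\ge2$ and $|\zeta|\le B_0r$. While the solution stays within distance 1 of $\zeta$, its speed is at most $\exp(C_Vr^\lambda)$ for a constant $C_V>0$. Therefore, if $t>0$ and

$$\eta:=t\exp(C_Vr^\lambda)<1,$$

the function $\psi(z)=\phi_t(g(z))-g(z)$ is holomorphic and bounded by $\eta$ on $\|z\|\le r$. The pairs $(c,g)$ and $(ce^{-t},g+\psi)$ give the same distribution of the data.

We shall choose $r$ and $t$ with $\eta\to0$ and $t\sqrt n\to\infty$, and find $h\in\mathcal H$ with

$$\sup_K|h-\psi|\le n^{-1/2}. \tag{3}$$

For large $n$, the pair $(ce^{-t},g+h)$ then lies in $\mathcal P$, satisfies (2) and has prior $e^t\alpha+O(n^{-1/2})$. Hence $\mathcal R_n\ge t/C$.

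In case (E), let $h$ be the Taylor polynomial of $\psi$ of total degree $d$. Cauchy's estimates give

$$\sup_K|h-\psi|\le2^p\eta\,(2/r)^d,\qquad|h(z)|\le\eta\,(d+1)^p\max(1,\|z\|/r)^d. \tag{4}$$

**Case (E), $\rho<\lambda$.** Fix $0<\nu<\rho/(2\lambda)$ and take

$$r=k_n^{1/\lambda},\qquad d=\lceil\rho k_n/2\rceil,\qquad t=n^{-\frac12(1-\rho/\lambda)-\nu}.$$

Then $\eta=tn^{o(1)}$ and $(2/r)^d=n^{-\rho/(2\lambda)+o(1)}$, which yields (3). Moreover,

$$\sup_{s>0}\,(s/r)^de^{-\tau s^\rho}=r^{-d}\Big(\frac d{e\tau\rho}\Big)^{d/\rho}=n^{\frac12(1-\rho/\lambda)+o(1)}.$$

Thus $|h(z)|\le n^{-\nu+o(1)}\exp(\tau\|z\|^\rho)$, so $h\in\mathcal H$ for large $n$. As $\nu$ is arbitrary, the lower bound in (i) follows.

**Case (E), $\rho\ge\lambda$.** For a constant $A$ take

$$r=Ak_n^{1/\rho},\qquad d=\lfloor\rho\tau r^\rho\rfloor,\qquad t=\exp(-2C_Vr^\lambda).$$

Now $\eta=\sqrt t$ decreases faster than any power of $d$. Since $\log s\le s^\rho/\rho$, the second bound in (4) shows that $h\in\mathcal H$ for large $n$. Also $d\log(r/2)\sim\tau A^\rho\log n$, so (3) holds if $A$ is large. This gives the lower bound in (ii).

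**Case (G).** Here $\rho=2\ge\lambda$. Keep $r$ and $t$ from the previous case and put $d=\lfloor2\gamma r^2\rfloor$. Let $a_j$ be the Taylor coefficients of $\psi(z)e^{\gamma z^Tz}$, and set $h(x)=e^{-\gamma x^Tx}\sum_{|j|\le d}a_jx^j$. For large $A$,

$$\sup_K|h-\psi|\le2^p\eta\, e^{p\gamma r^2}(2/r)^d\le n^{-1/2}.$$

For $|j|\le d$, Cauchy's estimate with radii $\sqrt{j_i/(2\gamma)}\le r$ and Stirling's bound give

$$a_j^2\,j!\,(2\gamma)^{-|j|}\le\eta^2\prod_{i=1}^pe^{j_i}j_i^{-j_i}j_i!\le\eta^2(e\sqrt{d+1})^p.$$

By (1) the norm of $h$ tends to zero, so $h\in\mathcal H$ for large $n$. □

## 5 Stable identifiability of class prior

The upper bounds reduce to a statement about one complex variable. Let $I=[-1,1]$ and fix $C_*>1$. We consider entire functions $u,v$, real on $\mathbb R$, and numbers $\kappa\in[1/C_*,C_*]$ such that

$$|u(z)|,|v(z)|\le C_*e^{C_*|z|^\rho},\qquad u',v'\ge1/C_*\ \text{ on } I,\qquad\|f(u)-\kappa f(v)\|_{C^4(I)}\le\varepsilon. \tag{5}$$

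Write $F=f(u)-\kappa f(v)$, $\delta=\kappa-1$ and $\ell=\log(1/\varepsilon)$. Throughout this section $\varepsilon$ is sufficiently small. By Cauchy's estimates, the derivatives of $u$ and $v$ of any fixed order are bounded on $I$ uniformly over (5).

**Theorem 2** *The following hold uniformly over (5) as $\varepsilon\to0$.*

*(i) If $\rho<\lambda$, then $|\delta|\le\varepsilon^{1-\rho/\lambda+o(1)}$.*

*(ii) If $\rho\ge\lambda$, then $|\delta|\le\exp\{-(\ell/\log\ell)^{\lambda/\rho}/C\}$.*

For the logistic link and $F=0$ we have $e^{-v}-\kappa e^{-u}=\delta$. The non-constant entire function $e^{-v}$ then omits $0$ and $\delta$, so $\delta=0$ by Picard's theorem.

When $F$ is only small, we would like to extrapolate its smallness away from $I$, as in Demanet and Townsend (2019). The obstacle is that $f(u)$ may have poles or grow doubly exponentially. We therefore first eliminate the exponentials by differentiation, a device that goes back to Borel (1897).

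### 5.1 Auxiliary lemmas

The first lemma is a form of Hadamard's three circles theorem. The second is a variant of the classical minimum modulus estimate (Levin 1996, Lecture 11).

**Lemma 1** *Let $h$ be entire, with $|h|\le M_0$ on $I$ and $|h|\le M_1$ on $|z|\le R$. If $1\le r\le R/3$, then $|h|\le M_0^{1-\theta}M_1^\theta$ on $|z|\le r$, where $\theta=\log(3r)/\log R$.*

*Proof* Apply the three circles theorem to $h((\zeta+\zeta^{-1})/2)$ on $1\le|\zeta|\le R$. The image of the circle $|\zeta|=3r$ is an ellipse enclosing $|z|\le r$. □

**Lemma 2** *Let $h$ be entire, with $h(0)\ne0$ and $|h|\le|h(0)|e^M$ on $|z|\le R$. If $0<r\le R/16$, there is $s\in[r,2r]$ such that, with an absolute constant $C$,*
$$\log|h(z)/h(0)|\ge-CM/\log(R/r)\quad\text{for }|z|=s.$$

*Proof* Let $a_1,\dots,a_J$ be the zeros of $h$ in $|z|\le R_1:=\sqrt{rR}$, with multiplicities. Put $\Pi(z)=\prod_jR(z-a_j)/(R^2-\bar a_jz)$ and $h_1=h/\Pi$. Then $|h_1|\le|h(0)|e^M$ on $|z|\le R$, while $|h_1(0)|\ge|h(0)|(R/r)^{J/2}$. Hence $J\le2M/\log(R/r)$.

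The function $\log(|h(0)|e^M/|h_1|)$ is non-negative and harmonic in $|z|<R_1$, and is at most $M$ at 0. Since $2r\le R_1/2$, Harnack's inequality gives

$$\log|h_1(z)/h_1(0)|\ge-8M\sqrt{r/R}\ge -CM/\log(R/r)\quad\text{for }|z|\le2r.$$

On $|z|=s$ we have $|\Pi(z)/\Pi(0)|\ge\prod_j\frac12\big|1-s/|a_j|\big|$. For every $x>0$, the average of $\log|1-s/x|$ over $s\in[r,2r]$ is at least $-\log(8e)$, as one sees by treating $x\le4r$ and $x>4r$ separately. So the product is at least $(16e)^{-J}$ for some $s$. □

For entire functions $N,Q,H$ define

$$W(N,Q,H)=N'Q-NQ'-H'NQ.$$

This expression contains no exponential, yet it is small whenever $E=N-Qe^H$ and $E'$ are small, because

$$W(N,Q,H)=QE'-(Q'+H'Q)E. \tag{6}$$

**Lemma 3** *There is an absolute constant $C_0$ with the following property. Let $r\ge1$ and $M\ge\log(13r)$. Suppose that $|N|,|Q|\le e^M$ on $|z|\le16r$, that $|N(0)Q(0)|\ge e^{-M}$, and that $|W(N,Q,H)|\le e^{-C_0M}$ on $|z|\le2r$. Then $|H-H(0)|\le C_0M$ on $|z|\le r/2$.*

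*Proof* Lemma 2 gives a circle $|z|=s\in[r,2r]$ on which $|NQ|\ge e^{-CM}$, and therefore $\big|\log|N/Q|\big|\le CM$. The logarithmic derivative of $Ne^{-H}/Q$ is $W/(NQ)$. For large $C_0$, its modulus on this circle is at most $e^{-M}\le1/(13r)$.

Consequently $\log|N/Q|-\operatorname{Re}H$ varies by at most 1 along the circle, and $\operatorname{Re}H$ varies by at most $CM$. The mean of $\operatorname{Re}H$ over the circle is $\operatorname{Re}H(0)$, so the Borel–Carathéodory inequality finishes the proof. □

### 5.2 A step common to the logistic and probit links

Put $E=u'-v'e^H$, where

$$H=u-v-\log\kappa\ \ \text{(logistic)},\qquad H=(u^2-v^2)/2+\log\kappa\ \ \text{(probit)}.$$

For the probit link $F'=\varphi(u)E$. For the logistic link, dividing $F$ by $f(u)f(v)$ gives

$$e^{-v}-\kappa e^{-u}=\delta+O(\varepsilon)\quad\text{in }C^4(I), \tag{7}$$

and the derivative of the left side is $\kappa e^{-u}E$. In both cases $E$ and $E'$ are $O(\varepsilon)$ on $I$. By (6), so is $W:=W(u',v',H)$.

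For a constant $\omega\in(0,1)$, define $R$ and $m$ by $R^\rho\log R=\omega\ell$ and $m=\ell/\log R$. Then

$$\varepsilon=R^{-m},\qquad m=R^\rho/\omega\sim\rho\ell/\log\ell,\qquad R\asymp(\ell/\log\ell)^{1/\rho}.$$

**Lemma 4** *If $\omega$ is small enough, then $|H|\le Cm$ and $|W|\le e^{-m/2}$ on $|z|\le R$. Moreover, there is $C_1\geq 3$ such that*
$$e_r:=\max_{|z|\le r}|E|\le(C_1r/R)^m\qquad\text{for }1\le r\le R/3. \tag{8}$$

*Proof* The function $W$ is a polynomial in $u$, $v$ and their derivatives. Hence $|u'|,|v'|,|W|\le e^M$ on $|z|\le36R$, where $M=CR^\rho$ and $C$ does not depend on $\omega$.

Apply Lemma 1 with radii $4R$ and $36R$. For large $R$ we have $1-\theta=\log3/\log(36R)\ge1/\log R$, so $|W|\le2e^{M-m}$ on $|z|\le4R$. For small $\omega$ this is at most $e^{-m/2}\le e^{-C_0M}$. Lemma 3 with $r=2R$ gives the bound on $H$.

It follows that $|E|\le e^{Cm}$ on $|z|\le R$. Since $|E|\le CR^{-m}$ on $I$, Lemma 1 gives (8). □

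We fix such an $\omega$. For later use, note that

$$(Cr/R)^m=\varepsilon^{1-\rho/\lambda+o(1)}\quad\text{when }r=\ell^{1/\lambda+o(1)}. \tag{9}$$

### 5.3 The logistic link

We use Landau's theorem in the following form (Hempel 1979). If $G$ is holomorphic in $|z|<s$ and omits 0 and 1, then

$$s\,|G'(0)/G(0)|\le2\big(\big|\log|G(0)|\big|+5\big). \tag{10}$$

We claim that, for a large constant $C_2\ge16$,

$$|\delta|\le\max\{(C_2r/R)^m,\ C_2e^{-r/C_2}\}\qquad\text{for }1\le r\le R/C_2. \tag{11}$$

Assume that $|\delta|>(C_2r/R)^m$. The constants $C$ below do not depend on $C_2$. Put $G=1-e^H$. This function omits 1, and direct differentiation gives

$$G'/G=u'-E/G. \tag{12}$$

Since $|\delta|\ge16^m\varepsilon$, relation (7) shows that $|G(0)|\asymp|\delta|$. In particular $|G(0)|\ge(r/R)^m$. By Lemma 4,

$$|G|\le e^{Cm}\le|G(0)|\exp\{Cm\log(R/r)\}\quad\text{on }|z|\le R.$$

Lemma 2 gives a circle $|z|=s\in[r,2r]$ on which $|G|\ge|\delta|e^{-Cm}$. By (8), on this circle $|E/G|\le(C/C_2)^m\le e^{-m}$ if $C_2$ is large.

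By (12) and the argument principle, $G$ has at most $se^{-m}<1$ zeros inside the circle. Thus $G$ also omits 0 there, and $|E(0)/G(0)|\le e^{-m}$ by the maximum principle. Now (10), (12) and $u'(0)\ge1/C_*$ give $r\le C(|\log|\delta||+1)$. As $|\delta|$ is bounded above, (11) follows.

If $\rho<1$, take $r=C_2\ell$ in (11) and use (9). If $\rho\ge1$, take $r=R/(eC_2)$ and use $m\ge R$ to get $|\delta|\le e^{-R/C}$. This proves Theorem 2 for the logistic link. □

### 5.4 The probit link

The function $\Phi$ omits no complex value, so Landau's theorem is not available. We use instead its limits 0 and 1 along the real axis, together with two classical results.

- *Zalcman's lemma* (Zalcman 1975). Suppose that holomorphic functions $h_j$ on the unit disc do not form a normal family. Then, along a subsequence, there are points $z_j$ in a compact subset of the disc and positive numbers $t_j\to0$ such that $h_j(z_j+t_j\zeta)$ converges locally uniformly to a non-constant entire function.
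- *Gross's star theorem* (Nevanlinna 1970, Chapter XI). If $U$ is entire and $U'(\zeta_0)\ne0$, the local inverse of $U$ continues analytically along almost every ray starting at $U(\zeta_0)$.

Below we consider sequences of triples $(u,v,\kappa)$ satisfying (5) with $\varepsilon\to0$, and we suppress the index.

**Lemma 5** *Suppose that, along such a sequence, numbers $r\ge1$ and $A\to\infty$ satisfy*
$$\max_{|z|\le r}|H|=o(A^2),\qquad\max_{|z|\le r/2}|u|/A\to\infty .$$
*Then for every $\nu>0$, along a subsequence,*
$$|\delta|\le C\big(e^{-A^2/3}+r\,e^{\nu A^2}e_r\big).$$

*Proof* The functions $u(rz)/A$ tend to 0 at the origin and are unbounded on $|z|\le1/2$, so they do not form a normal family. By Zalcman's lemma, along a subsequence $u(r(z_j+t_j\zeta))/A\to U(\zeta)$, where $U$ is entire and non-constant.

The range of $U$ is dense, so we may choose a non-critical point whose value is as close to $-1$ as we wish. By Gross's theorem we may lift a segment from this value to a point as close to $1$ as we wish. This gives a fixed smooth path $\Gamma$ on which $(\operatorname{Im}U)^2<\nu$, with end values within $1/20$ of $-1$ and of $1$.

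Eventually the path $r(z_j+t_j\Gamma)$ lies in $|z|\le r$ and has length at most $r$, and on it $|\varphi(u)|\le e^{\nu A^2}$. Since $F'=\varphi(u)E$, the increment of $F$ along this path has modulus at most $re^{\nu A^2}e_r$.

We now compute the same increment from the endpoints. The assumption on $H$ gives $v^2-u^2=o(A^2)$, so at each endpoint $v/A$ is eventually within $1/10$ of $1$ or of $-1$. For $x\ge0$,

$$|\Phi(-x-iy)|=|1-\Phi(x+iy)|\le\int_x^\infty|\varphi(t+iy)|\,dt\le e^{(y^2-x^2)/2}.$$

Hence the increment of $F=\Phi(u)-\kappa\Phi(v)$ equals $1-\kappa\iota+O(e^{-A^2/3})$ for some $\iota\in\{-1,0,1\}$. In all three cases $|1-\kappa\iota|\ge|\delta|/C$. □

**The case $\rho<2$.** Take $A^2=3\ell$ and $r=\sqrt\ell\log\ell\le R/3$. Lemma 4 gives $|H|\le Cm=o(A^2)$. Cauchy's estimate gives

$$\max_{|z|\le r/2}|u|\ge r/(2C_*). \tag{13}$$

So Lemma 5 applies. By (8) and (9), every sequence has a subsequence along which $|\delta|\le\varepsilon^{1-\rho/2-4\nu}$. As $\nu$ is arbitrary, part (i) of Theorem 2 follows.

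**The case $\rho\ge2$.** Here $m\ge R^2$. If part (ii) fails, there is a sequence along which

$$\Lambda:=\log R+\big|\log|\delta|\big|=o(R^2).$$

Let $T\to\infty$ so slowly that $r=Re^{-T}/C_1$ satisfies $\Lambda=o(r^2)$. Then $T\le\log R$, and $e_r\le e^{-Tm}$ by (8). We apply Lemma 5 twice, with $\nu=1/2$.

First take $A^2=Tm$, so that $|H|=o(A^2)$ on $|z|\le r$. The conclusion of Lemma 5 would contradict $\Lambda=o(m)$. Therefore its second hypothesis fails along every subsequence, that is, $|u|=O(\sqrt{Tm})$ on $|z|\le r/2$. The same bound holds for $v$, because $|u^2-v^2|\le Cm$.

Thus $|u'|,|v'|\le R^C$ on $|z|\le r/4$. Since $|W|\le e^{-m/2}$, Lemma 3 applies with radius $r/64$ and $M=C\log R$. It improves the bound on $H$ to

$$|H|\le C\log R\quad\text{on }|z|\le r/128.$$

Now choose a new $A$ with $\Lambda=o(A^2)$ and $A=o(r)$. Estimate (13) is valid for every radius, so Lemma 5 applies with radius $r/128$. As $A^2=o(m)$, it gives $|\delta|\le Ce^{-A^2/3}$ along a subsequence. This contradicts $\Lambda=o(A^2)$ and proves Theorem 2 for the probit link. □

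### 5.5 The complementary log-log link

Suppose that Theorem 2 fails. Then for some $\nu\in(0,1)$ there is a sequence with $\varepsilon\to0$ and $|\delta|\ge\varepsilon^{1-\nu}$.

By a *large disc* we mean a disc $|z|\le\ell^a$ with a fixed $a>0$. Call a sequence of entire functions *moderate* if it is bounded by $e^{C\ell}$ on some large disc. Sums, products and derivatives of moderate sequences are moderate, and so are $u$, $v$ and $1/\delta$.

**Lemma 6** *Let $N,Q,H$ be moderate and bounded on $I$. Suppose that $|N(0)Q(0)|$ is bounded away from 0 and that $W(N,Q,H)=O(\varepsilon^\nu)$ on $I$. Then $|H|\le C\ell$ on a large disc.*

*Proof* The functions $N$, $Q$ and $W(N,Q,H)$ are bounded by $e^{C\ell}$ on a common disc $|z|\le\ell^a$. Put $M=\nu\ell/(2C_0)$ and $r=\ell^{a'}$. In Lemma 1 with radii $16r$ and $\ell^a$ we have $\theta\to a'/a$. For small $a'$ it follows that $|N|,|Q|\le e^M$ and $|W(N,Q,H)|\le\varepsilon^{\nu/2}=e^{-C_0M}$ on $|z|\le16r$. Now apply Lemma 3. □

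The definition of $F$ gives

$$\kappa\exp(e^u-e^v)=1+(\delta+F)\exp(e^u).$$

Put $Z=u'e^u/(v'e^v)$. Since $F'=u'e^u\exp(-e^u)-\kappa v'e^v\exp(-e^v)$, we obtain

$$Z=1+\delta\exp(e^u)+O(\varepsilon)\quad\text{in }C^3(I).$$

Differentiate this relation and multiply by $u'v'/(\delta Z)$. The result is

$$N=Q\exp(v+e^u)+O(\varepsilon^\nu)\quad\text{in }C^2(I), \tag{14}$$

where

$$N=\{u''v'-u'v''+u'v'(u'-v')\}/\delta,\qquad Q=u'v'^2.$$

By (6) and (14),

$$W(N,Q,v+e^u)=N_1-Q_1e^u=O(\varepsilon^\nu)\quad\text{in }C^1(I), \tag{15}$$

where $N_1=N'Q-NQ'-v'NQ$ and $Q_1=u'NQ$. A second use of (6) gives $W(N_1,Q_1,u)=O(\varepsilon^\nu)$ on $I$.

The functions $N,Q,N_1,Q_1$ are moderate. By (14) and (15), they are bounded and bounded away from 0 on $I$. Lemma 6 for $(N_1,Q_1,u)$ shows that $|u|\le C\ell$ on a large disc. Exchanging $u$ with $v$ and $\kappa$ with $1/\kappa$ affects only constants, so the same holds for $v$.

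Hence $v+e^u$ is moderate, and Lemma 6 for $(N,Q,v+e^u)$ gives $|e^u|\le C\ell$ on a large disc $|z|\le\ell^a$. There $\operatorname{Re}u\le\log(C\ell)$. The Borel–Carathéodory inequality yields $|u'(0)|\le C\ell^{-a}\log\ell\to0$, contrary to (5). This completes the proof of Theorem 2. □

## 6 Estimating the class prior via the JOINT method

Let $(c,g)\in\mathcal P$ be the true pair, and write $q=cf(g)$ and $d_n=(\log n)^{p+1}$. We first show, by a standard covering argument, that $q$ is estimated at almost the parametric rate for every link. The slow rates in Theorem 1 therefore arise entirely in passing from $q$ to $c$.

**Lemma 7** *With probability at least $1-1/n$, every $(\tilde c,\tilde g)\in[c_0,1]\times\mathcal G$ satisfies, with $\tilde q=\tilde cf(\tilde g)$,*
$$\frac nC\|\tilde q-q\|_{L^2(P_X)}^2-Cd_n\le L(c,g)-L(\tilde c,\tilde g)\le Cn\|\tilde q-q\|_{L^2(P_X)}^2+Cd_n.$$

*Proof* Members of $\mathcal G$ are uniformly bounded on $\|z\|\le4$. Truncating their Taylor series at degree $C\log n$ and rounding the coefficients shows that $[c_0,1]\times\mathcal G$ has a uniform $1/n$-net on $K$ with at most $e^{Cd_n}$ elements.

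Let $\xi(x,s)$ be the contribution of one observation to $L(c,g)-L(\tilde c,\tilde g)$. All probabilities are bounded away from 0 and 1, so $|\xi|\le C|\tilde q-q|$ and $\mathbb E\xi\asymp\|\tilde q-q\|_{L^2(P_X)}^2$. In particular $\mathbb E\xi^2\le C\,\mathbb E\xi$. Bernstein's inequality and a union bound give

$$\Big|\sum_i\xi(x_i,s_i)-n\mathbb E\xi\Big|\le\tfrac n2\mathbb E\xi+Cd_n$$

on the net, with probability at least $1-1/n$. Passing from the net to an arbitrary pair changes each side by $O(1)$. □

*Proof of the upper bounds in Theorem 1* Let $\hat q=\hat cf(\hat g)$. On the event of Lemma 7 we have $\|\hat q-q\|_{L^2(K)}^2\le Cd_n/n$, because the density of $X$ is bounded below.

For each $J$, the Sobolev norm $\|\hat q-q\|_{H^J(K)}$ is bounded by a constant. For $J>p+5$, Sobolev embedding and interpolation give

$$\|\hat q-q\|_{C^4(K)}\le C\|\hat q-q\|_{H^{p+5}(K)}\le C_J\|\hat q-q\|_{L^2(K)}^{1-(p+5)/J}.$$

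So for any fixed $\nu\in(0,1/2)$ and large $n$, the left side is at most $n^{-1/2+\nu}$.

Choose $x,y\in K$ with $g(y)-g(x)\ge b$. The function $t\mapsto g(x+t(y-x))$ on $[0,1]$ has derivative at least $b$ somewhere, and its second derivative is bounded. Its derivative is therefore at least $b/2$ on a subinterval of fixed length. Parametrise this part of the segment affinely by $I$, and let $u$ and $v$ be the restrictions of $g$ and $\hat g$ to the corresponding complex line.

Put $\kappa=\hat c/c$ and $\varepsilon=Cn^{-1/2+\nu}$. Since $f'(u)u'=\kappa f'(v)v'+O(\varepsilon)$ on $I$, the derivative $v'$ is also bounded below there by a positive constant. Hence (5) holds with a constant $C_*$ that is uniform over $\mathcal P$, and Theorem 2 bounds $|\kappa-1|$. Finally,

$$|\hat\alpha-\alpha|\le|\bar s-c\alpha|/c_0+C|\kappa-1|.$$

The first term has mean $O(n^{-1/2})$, and the complement of the event of Lemma 7 contributes $O(1/n)$ to the risk. As $\nu$ is arbitrary, both upper bounds follow. □

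**Remark 3** The function $L$ is not concave, but the same rates can be reached by concave maximisation. For each $c'$ in a grid of mesh $1/n$ in $[c_0,1]$, let $g_{c'}$ maximise over $\tilde g\in\mathcal G$ the concave criterion

$$\sum_{i=1}^n\Big\{\frac{s_i}{c'}\,\tilde g(x_i)-\int_0^{\tilde g(x_i)}f(t)\,dt\Big\}.$$

Up to sign, this is the matching loss of Auer et al. (1996) with responses $s_i/c'$. Return the pair $(c',g_{c'})$ with the largest value of $L$.

To see that this works, note that at the true $c$ the excess loss $\xi$ of this criterion satisfies $|\xi|\le C|\tilde g-g|$ and $\mathbb E\xi\asymp\|\tilde g-g\|_{L^2(P_X)}^2$. The proof of Lemma 7 therefore applies to it. At the grid point $c'$ nearest to $c$ the criterion changes by $O(1)$, so $\|g_{c'}-g\|_{L^2(P_X)}^2\le Cd_n/n$ with probability at least $1-1/n$. By the right inequality in Lemma 7, the returned pair then has log-likelihood at least $L(c,g)-Cd_n$. The left inequality gives the $L^2$ bound used above.

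## 7 Conclusions and future work

The standard links all identify the class prior in a linear model, but they differ sharply in how much of this survives a smooth nonlinear term. For the three links considered, the order of $f/f'$ decides the matter. The logistic link is the most fragile of them: an arbitrarily small Gaussian kernel ball already rules out every polynomial rate.

The link is an assumption about the true posterior, so fitting a complementary log-log model to logistic data does not give the faster rate. The constants in our bounds depend on $p$, and we make no claim about their practical size.

The lower bound for the class (E) uses only that $f/f'$ is entire with the stated growth, whereas our upper bounds use the form of each link. Whether Theorem 1 extends to all links for which $f/f'$ grows regularly remains open, as does the exact constant in the exponent of part (ii).
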